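# Exploration Can Destroy the Continuous-Time Limit of the Equilibrium Mean-Variance Strategy

Claude

*Autonomous unpublished manuscript*

Dai, Dong, and Jia (2021) showed that, in continuous time, entropy-regularized exploration does not change the mean of the equilibrium mean-variance strategy for log returns. We ask whether this remains approximately true when actions are sampled at $N$ dates from freely chosen distributions. It does not, in any nondegenerate Gaussian mean return model whose Sharpe ratio is correlated with the stock and does not reduce to a single factor. Without exploration, the unique $N$-date equilibrium converges at rate $1/N$. With any fixed exploration weight in $(0,1]$, on any horizon, its expected log return is at most $-\exp(2^{cN})$ for large $N$. For horizons up to an explicit $T_*$, the critical weight is $2^{-(1/8+o(1))N^2}$, and $T_*=\infty$ in a two-factor version of their calibrated example. With one factor, convergence holds on short horizons. The divergence comes from rare states and disappears if exploration is restricted to Gaussian distributions of fixed variance.

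*Key words:* asset allocation; reinforcement learning; equilibrium mean-variance analysis; entropy regularization; time discretization

## 1. Introduction

An investor who explores can draw only finitely many random actions. The exploratory formulation of Wang et al. (2020) replaces these draws by an averaged diffusion. For a fixed regular policy, the replacement is known to be accurate. A mean-variance equilibrium, however, is built by backward induction, with each self hedging the gains of all later selves. Small sampling effects therefore pass from one self to the next.

Dai, Dong, and Jia (2021), hereafter DDJ, solve the exploratory version of the log-return criterion of Dai et al. (2021) in a one-factor incomplete market. Their equilibrium is Gaussian, and its mean does not depend on the exploration weight $\lambda$. This separation is what allows the classical strategy to be recovered from exploratory ones. They motivate their dynamics by matching the moments of one sampled step, and they leave algorithms for general incomplete markets open.

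We determine how far the separation extends to the game in which actions are actually sampled. Our contributions, for Gaussian mean return models and $0\le\lambda\le1$, are as follows.

(i) Suppose that the Sharpe ratio is correlated with the stock and does not reduce to one factor. Then every fixed $\lambda>0$ makes the $N$-date equilibrium diverge doubly exponentially in mean square, on every horizon. For $\lambda=0$ it converges. It suffices to add an independent factor, of arbitrarily small volatility, to the calibrated example of DDJ.

(ii) In these markets, for $T\le T_*$, we find how much exploration can be tolerated. The transition occurs at $\log_2(1/\lambda)\sim N^2/8$. The constant $1/8$ depends neither on the market nor on risk aversion.

(iii) If the Sharpe ratio does reduce to one factor, the equilibria converge on short horizons. So, given nonzero correlation, the one-factor models are exactly those in which a fixed $\lambda>0$ is compatible with convergence on some horizon.

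### Related Literature

Bender and Thuan (2023) derive exploratory dynamics as limits of sampled ones. Jia et al. (2025) prove first-order weak convergence for a fixed regular policy, and Pham et al. (2026) bound the discretization error in time-consistent regularized control. Under time inconsistency, Bayraktar et al. (2023) show that discrete-time regularized equilibria converge to continuous-time ones, for finitely many states, compact actions, and non-exponential discounting. We show that the analogous statement fails for the criterion of DDJ. Huang et al. (2026) prove convergence of policy iteration within the continuous-time formulation, which is a separate question.

Our backward induction is an explicit scheme for a quadratic backward stochastic differential equation (BSDE), and such schemes can be unstable; see Chassagneux and Richou (2014) for a stability analysis of Euler schemes. The closest example is Example 4.1 of Cheridito and Stadje (2013). It explodes because of a mesh-dependent terminal payoff placed on one path of a Bernoulli walk. The idea that doubly exponential growth on rare events ruins moments is due to Hutzenthaler et al. (2011). Lionnet et al. (2015) apply it to BSDEs whose driver is superlinear in the value.

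Here the data are fixed, the terminal condition is zero, and the unregularized scheme converges. The regularizer alone creates the instability. Moreover, the nonlinearity involves only one directional derivative, so large values do not by themselves keep growing. We are not aware of an earlier example of this kind or of a sharp threshold.

Section 2 sets up the model and Section 3 describes the equilibrium. Section 4 states the main results and Section 5 concludes. Proofs are in the E-Companion.

## 2. Model Setup

### 2.1. Market Environment

A bond pays interest $r$. The stock and a factor $X\in\mathbb R^d$ satisfy
$$
\frac{dS_t}{S_t}=(r+\sigma\theta(X_t))dt+\sigma\,dB_t,\qquad dX_t=-KX_t\,dt+\nu\,dB_t+\tilde\nu\,d\tilde B_t .
$$
Here $B$ is a scalar Brownian motion, $\tilde B$ is an independent vector one, and $X_0$ is any fixed point. The Sharpe ratio is $\theta(x)=\bar\theta+\beta\cdot x$ with $\beta\ne0$. We assume throughout that $\Gamma=\nu\nu^\top+\tilde\nu\tilde\nu^\top$ is positive definite. For $d=1$ this is the Gaussian mean return model of DDJ, and our $\nu$ is their $\rho\nu$.

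We measure a position by $v=\sigma u$, where $u$ is the fraction of wealth in the stock. For risk aversion $\gamma>0$ and exploration weight $\lambda\in[0,1]$, put
$$
k=\frac{\gamma}{1+\gamma},\qquad \hat\lambda=\frac{\lambda}{1+\gamma}.
$$

### 2.2. The Continuous-Time Strategy

Let $t$ denote time to maturity. With a quadratic ansatz, the equilibrium equation (8) of DDJ, written for $d$ factors, becomes
$$
\begin{aligned}
\dot P&=-K^\top P-PK+\beta\beta^\top-k^2(\beta+P\nu)(\beta+P\nu)^\top,\\
\dot l&=-K^\top l+\bar\theta\beta-k^2(\bar\theta+\nu\cdot l)(\beta+P\nu),
\end{aligned}\tag{1}
$$
with $P(0)=0$ and $l(0)=0$. The first equation is a standard regulator Riccati equation with state weight $(1-k^2)\beta\beta^\top\ge0$, so the solution is global. The associated policy is
$$
v\sim\mathcal N\big(\theta(x)-a^*(t,x),\ \hat\lambda\big),\qquad a^*(t,x)=k\big[\theta(x)+\nu\cdot(P(t)x+l(t))\big].\tag{2}
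$$
For $d=1$ this is Proposition 1 of DDJ. Its mean $v^*=\theta-a^*$ does not involve $\lambda$.

### 2.3. The Mean-Variance Problem with Sampled Actions

Let $\Delta=T/N$ and $A=I-K\Delta$. As in Section 5 of DDJ, we use the Euler dynamics
$$
X_{i+1}=AX_i+\sqrt\Delta\,\eta_{i+1},\qquad R_{i+1}=R_i+\big(r+\theta(X_i)v_i-\tfrac12v_i^2\big)\Delta+v_i\sqrt\Delta\,\zeta_{i+1},
$$
with $R_0=0$. The pairs $(\eta_i,\zeta_i)$ are i.i.d. centered Gaussian, with $\operatorname{Cov}\eta=\Gamma$, $\operatorname{Var}\zeta=1$, and $\operatorname{Cov}(\eta,\zeta)=\nu$.

The date-$i$ self observes the state and chooses any distribution $\pi_i$ with a finite fourth moment. She draws $v_i$ from it, independently of future shocks. Her reward is
$$
J_i=\mathbb E_i\Big[R_N+\lambda\Delta\sum_{j=i}^{N-1}H(\pi_j)\Big]-\frac\gamma2\operatorname{Var}_i[R_N],
$$
where $H$ is differential entropy. The entropy term is omitted if $\lambda=0$.

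**Definition 1** (cf. Björk and Murgoci 2014). A feedback policy is an *equilibrium* if, at every date $i$ and every state, $\pi_i$ maximizes $J_i$ given the policies of later selves.

We measure its distance from (2) by
$$
\mathcal E_N=\Delta\sum_{i=0}^{N-1}\mathbb E\,\big|\bar v_i-v^*(T-i\Delta,X_i)\big|^2,
$$
where $\bar v_i$ is the mean of $\pi_i$.

## 3. Equilibrium Strategy

We count dates backward by $n=N-1-i$ and use the state $Y_n=A^nX_{N-1-n}$. This is the forecast of the factor at the last decision date. Define
$$
\theta_n(y)=\theta(A^{-n}y),\quad \nu_n=A^{n-1}\nu,\quad \partial_n=\nu_n\cdot\nabla,\quad Q_nF(y)=\mathbb EF\big(y+\sqrt\Delta A^{n-1}\eta\big).
$$
Thus $Q_n$ is the transition operator from $Y_n$ to $Y_{n-1}$. Let $w=\theta(X_i)-v_i$ be the shortfall from the growth-optimal position.

**Proposition 1.** *Let $\Delta$ be sufficiently small and $\lambda\in[0,1]$.*

*(i) For each $a\in\mathbb R$, a unique distribution $\pi$ of $w$ minimizes*
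$$
\tfrac12\mathbb E_\pi(w-a)^2+\tfrac{k\Delta}{8}\operatorname{Var}_\pi(w^2)-\hat\lambda H(\pi).\tag{3}
$$
*It satisfies $|\mathbb E_\pi w-a|^2\le\lambda\Delta(1+a^2)$. Its second moment is*
$$
M(a)=a^2-2\hat\lambda+\psi(a),\qquad \psi(a)=\hat\lambda\,\chi(\sqrt{k\Delta}\,a),\qquad \chi(z)=\frac{3+O(\lambda\Delta)}{1+z^2}.\tag{4}
$$
*The remainder in the numerator and its first three derivatives are $O(\lambda\Delta)$ uniformly in $z$.*

*(ii) The equilibrium exists and is unique. At $Y_n=y$ it is the minimizer of (3) with $a=a_n(y)$, where $f_{-1}=0$ and*
$$
a_n=k(\theta_n+\partial_nQ_nf_{n-1}),\qquad f_n=Q_nf_{n-1}+\tfrac\Delta2\big(\theta_n^2-M(a_n)\big).\tag{5}
$$
*The function $f_n$ is the remaining expected log return in excess of interest.*

The middle term of (3) is the variance of the sampled drift, which the continuous-time formulation discards. Because of this term, the cost of exploration in (4) contains a small bump $\psi$ of width about $\sqrt N$.

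## 4. Convergence Analysis

### 4.1. General Discussions

**Assumption 1.** $\beta\cdot\nu\ne0$, and $K^\top\beta$ is not a multiple of $\beta$.

The first condition says that the Sharpe ratio is correlated with the stock. The second says that its drift is not a function of its current value.

Under Assumption 1, fix a unit vector $p$ with $\beta\cdot p=0$ and $\beta\cdot Kp\neq0$. Put
$$
\kappa(t)=\beta\cdot e^{-tK}\nu,\qquad \omega(t)=k(\beta+P(t)\nu)\cdot e^{tK}p .
$$
Let $T_*$ be the first positive zero of $\kappa\omega$, or $\infty$ if there is none. We have $\kappa(0)\ne0$, $\omega(0)=0$, and $\omega'(0)=k\beta\cdot Kp\ne0$. Hence $T_*>0$.

The following heuristic explains the result. The bump created by the last self lies along the hyperplane $\{\theta(y)=0\}$. At distance $L$ along that hyperplane, the shortfalls of earlier selves are of order $L$, up to powers of $N$. Each of them hedges the bump and thereby multiplies it by about $L$.

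After $m$ dates, with $\lambda L^m\approx L^2$, the growth changes to repeated squaring. A further $2\log_2L$ dates overcome the probability $e^{-CL^2}$ of visiting this region. Maximizing $m\log_2L$ subject to $m+2\log_2L\le N$ gives $N^2/8$.

### 4.2. The Critical Exploration Weight

**Theorem 1.** *Let $T>0$ and $\lambda=\lambda_N\in[0,1]$. Put $\Lambda_N=N^{-2}\log_2(1/\lambda_N)\in[0,\infty]$.*

*(i) If $\liminf\Lambda_N>1/8$, then $\mathcal E_N=O(N^{-2})$ and $\mathbb E[R_N]=O(1)$. This includes $\lambda=0$.*

*(ii) Suppose that Assumption 1 holds and $\limsup\Lambda_N<\frac18\min(1,T_*/T)^2$. Then there is $c>0$ such that, for all large $N$,*
$$
\mathcal E_N\ge\exp(2^{cN}),\qquad \mathbb E[R_N]\le-\exp(2^{cN}).
$$

Part (ii) covers every fixed $\lambda\in(0,1]$ on every horizon. For $T\le T_*$ the two thresholds coincide.

**Example 1.** Take $K=\operatorname{diag}(\iota_1,\iota_2)$ with $\iota_1\ne\iota_2$, $\beta=(1,1)$, and $\nu=(\bar\nu,0)$. Assume $\bar\nu\neq0$ and $2\iota_1+\bar\nu\ge0$. Assumption 1 holds and $\kappa(t)=\bar\nu e^{-\iota_1t}$. For $p=(1,-1)/\sqrt2$, equation (1) gives
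$$
\dot\omega=-\big[\iota_1+k^2\bar\nu(1+\bar\nu P_{11})\big]\omega+\tfrac{k}{\sqrt2}\big[(2\iota_1+\bar\nu)(e^{\iota_1t}-e^{\iota_2t})+(\iota_1-\iota_2)e^{\iota_2t}\big].
$$
The forcing term has the sign of $\iota_1-\iota_2$, so $T_*=\infty$. The calibration of DDJ has $\iota_1=0.27$ and $\bar\nu=-0.93\times0.065$, which qualifies. The second factor may be independent of everything else and have any positive volatility.

### 4.3. One-Factor Markets

**Theorem 2.** *Suppose that $K^\top\beta$ is a multiple of $\beta$, as is the case when $d=1$. There is $T_0>0$ such that, for each $T\le T_0$, we have $\mathcal E_N=O(N^{-1})$ uniformly in $\lambda\in[0,1]$.*

Together, the two theorems give a classification.

**Corollary 1.** *Let $\beta\cdot\nu\neq0$ and fix $\lambda\in(0,1]$. Then $\mathcal E_N\to0$ for some horizon $T>0$ if and only if $K^\top\beta$ is a multiple of $\beta$.*

**Remark 1.** Suppose that each self must use a Gaussian distribution of variance $\hat\lambda$. Then (3) is minimized at the mean $a/(1+k\Delta\hat\lambda)$, and $M$ is quadratic. Recursion (5) becomes a consistent one-step scheme for (1), so $\mathcal E_N=O(N^{-2})$ for all $d$ and $T$.

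The algorithm of DDJ uses a state-independent variance, and Theorem 1 does not assert that it diverges. The theorem shows that such a restriction, harmless in continuous time, changes the limit of the sampled game.

## 5. Conclusions

Under Assumption 1, the exploratory strategy (2) is not the mean-square limit of the equilibria with sampled actions for any fixed $\lambda\in(0,1]$. For $T\le T_*$, the tolerable weight is $2^{-(1/8+o(1))N^2}$.

Two questions remain open. We do not treat one-factor markets on long horizons. Also, our lower bound holds from every initial state but concerns expectations. We do not determine whether positions at typical states diverge.

# E-Companion: Proof of Statements

Throughout, $N$ is large. Positive constants $c,C$ may change from line to line. They do not depend on $N$, $\lambda$, or the date.

## EC.1. Proof of Proposition 1

**(i)** For $\lambda=0$ the minimizer is the point mass at $a$. Let $\lambda>0$ and write $\operatorname{Var}(w^2)=\min_{\bar m}\mathbb E(w^2-\bar m)^2$. For fixed $\bar m$, the unique optimal distribution is a Gibbs distribution. It remains to maximize its normalizing constant over $\bar m$. At a joint optimum, $\bar m=\mathbb Ew^2$.

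Substitute
$$
w=a+\hat\lambda^{1/2}\xi,\quad \bar m=a^2+\hat\lambda\mu,\quad z=\sqrt{k\Delta}\,a,\quad \epsilon=\tfrac12(k\Delta\hat\lambda)^{1/2},\quad q=(1+z^2)^{-1/2}.
$$
The normalizing constant is proportional to
$$
\int\exp\big(-\tfrac12\xi^2-\tfrac12(z\xi+\epsilon\xi^2-\epsilon\mu)^2\big)d\xi .
$$
Hence $x=\epsilon q\mu$ must maximize the density $\varphi_{q,\epsilon}$ of $q(z\xi+\epsilon\xi^2+\xi')$, where $\xi,\xi'$ are independent standard normal variables. Its characteristic function is
$$
(1-2\mathrm i\epsilon qt)^{-1/2}e^{-t^2\mathcal R/2},\qquad \mathcal R=q^2+\frac{1-q^2}{1-2\mathrm i\epsilon qt}.\tag{EC.1}
$$

For $|q|\le1$, $|\epsilon|\le\frac12$, and real $|t|\ge2$, we have
$$
\operatorname{Re}\mathcal R\ge\frac{1+q^4t^2}{1+q^2t^2}\ge\frac1{|t|}.
$$
By Fourier inversion, $\varphi_{q,\epsilon}(x)$ is smooth in $(x,q,\epsilon)$ with bounded derivatives. With $\varphi$ the standard normal density,
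$$
\varphi_{q,\epsilon}(x)=\varphi(x)\big[1+\epsilon q\big(x+(1-q^2)(x^3-3x)\big)\big]+O(\epsilon^2q^2),
$$
uniformly in $x$ together with two derivatives.

For small $\epsilon$ there is therefore a unique maximizer $x_*$. It is smooth in $(q,\epsilon)$ and equals $\epsilon q(3q^2-2)+O(\epsilon^2q^2)$. Changing the sign of $q$ or of $\epsilon$ reflects the density. So $\mu=x_*/(\epsilon q)$ is smooth and even in each variable.

The function $\mu-(3q^2-2)$ vanishes on both axes. It is thus $\epsilon^2q^2$ times a smooth function, which proves (4) with $\chi=\mu+2$.

Finally, (3) equals $\hat\lambda\,\mathrm{KL}(\pi\|\mathcal N(a,\hat\lambda))+\frac{k\Delta}8\operatorname{Var}(w^2)$ plus a constant. Comparison with $\mathcal N(a,\hat\lambda)$ gives $\mathrm{KL}\le k\Delta(a^2/2+\hat\lambda/4)$. The bound on the mean follows from $|\mathbb Ew-a|^2\le2\hat\lambda\,\mathrm{KL}$. The same comparison bounds the fourth moment and the entropy polynomially in $a$.

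**(ii)** Use backward induction. If later policies depend only on the factor, the current action affects neither future entropy nor future conditional variance. By the law of total variance, the part of $J_i/\Delta$ that depends on $\pi_i$ is
$$
(\theta_n-\gamma\,\partial_nQ_nf_{n-1})\mathbb Ev-\tfrac{1+\gamma}2\mathbb Ev^2-\tfrac{\gamma\Delta}2\operatorname{Var}\big(\theta_nv-\tfrac12v^2\big)+\lambda H(\pi_i).
$$
Since $\theta_nv-\frac12v^2=\frac12(\theta_n^2-w^2)$, this equals $-(1+\gamma)$ times (3) at $a=a_n$, plus a constant. This gives uniqueness and (5). For fixed $N$ all functions grow polynomially, so all expectations are finite. ∎

## EC.2. Proof of Theorem 1(i)

Let $f_n^0$ and $\alpha_n$ denote $f_n$ and $a_n$ when $\lambda=0$. They are quadratic and affine, respectively. In the original coordinates, their coefficients follow a consistent one-step scheme for (1), with local error $O(\Delta^2)$. The usual Gronwall estimate shows that the coefficients are bounded and that
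$$
|\alpha_n(y)-a^*(n\Delta,e^{n\Delta K}y)|\le Cn\Delta^2(1+|y|).\tag{EC.2}
$$

Put $b_n=a_n-\alpha_n$ and $G_n=f_n^0-f_n+(n+1)\Delta\hat\lambda$. Then $G_{-1}=0$ and
$$
b_n=-k\partial_nQ_nG_{n-1},\qquad G_n=\mathcal T_nG_{n-1}+\tfrac\Delta2\big(b_n^2+\psi(a_n)\big),\tag{EC.3}
$$
where $\mathcal T_n=(1-k\Delta\alpha_n\partial_n)Q_n$. Gaussian integration by parts gives
$$
\sqrt\Delta\,\partial_nQ_nF(y)=\mathbb E\big[\zeta F(y+\sqrt\Delta A^{n-1}\eta)\big].\tag{EC.4}
$$

**Lemma EC.1.** *Let $1\le\bar R\le2^N$, $n_0\ge0$, $\bar n\le N$, and $W(t)=N^2\max(\bar R,2^{t/2})$. Consider pairs $(n,t)$ with $t\ge1$ and $n+t\le\bar n$. Suppose that $\lambda W(t)^n\le2^{-N}$ for all such pairs with $1\le n\le n_0$.*

*Start $Y$ at any index $n_*$ from a point of norm at most $\bar R$. For $n\le n_*$, let $g_n(t)=\|G_n(Y_n)\|_{L^{2^t}}$. Then, for all such pairs,*
$$
g_n(t)\le\lambda W(t)^n\quad(n\le n_0),\qquad g_n(t)\le\exp(N2^{n-n_0})\quad(n\ge n_0).
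$$

*Proof.* Let $\bar G=(Q_nG_{n-1}^2)^{1/2}$. By (EC.3) and (EC.4),
$$
|b_n|\le\Delta^{-1/2}\bar G,\qquad |G_n|\le(1+|\alpha_n|)\bar G+\bar G^2+\lambda.
$$
Apply Hölder's inequality, using $\|\alpha_n(Y_n)\|_{L^q}\le C(\bar R+\sqrt q)$ with $q=2N2^t$. This gives $g_0\le\lambda$ and
$$
g_n(t)\le N\max\big\{(\bar R+2^{t/2})\,g_{n-1}(t+\tfrac1N),\ g_{n-1}(t+1)^2,\ \lambda\big\}.
$$

The first claim follows by induction. For the first entry of the maximum, use $W(t+\frac1N)^{n-1}\le\sqrt2\,W(t)^{n-1}$. The second entry is at most $\lambda^2$ if $n=1$. For $n\ge2$ it is at most
$$
2^{-N}\lambda W(t+1)^{n-1}\le\lambda W(t)^{n-1}.
$$

For the second claim, let $x_n=N\max\{W(\bar n),\sup_tg_n(t)\}$. Then $x_n\le x_{n-1}^2$ and $x_{n_0}\le e^N$. ∎

To prove Theorem 1(i), take $n_*=n_0=N-1$, $\bar n=N$, and $\bar R=\max(1,|Y_{N-1}|)$, which is bounded. Since $nt\le N^2/4$,
$$
W(t)^n\le(N^2\bar R)^N2^{N^2/8}.
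$$
The hypothesis of the lemma therefore holds, and $g_n(1)\le2^{-N}$ for all $n$. Hence $\|b_n(Y_n)\|_{L^2}\le\Delta^{-1/2}2^{-N}$. Now (EC.2) and Proposition 1(i) give the result. ∎

## EC.3. Proof of Theorem 1(ii)

Define $\Phi_{-1}=0$ and
$$
\Phi_n=Q_n\Phi_{n-1}+\tfrac\Delta2M(a_n)\ge0.
$$
Then $\Phi_n-G_n$ is a quadratic polynomial with bounded coefficients. Let $\Phi_*=\Phi_{N-1}(Y_{N-1})$. By Proposition 1,
$$
\mathbb E[R_N]=O(1)-\Phi_*,\qquad \mathcal E_N\ge c\Phi_*-C.
$$
It suffices to find $L\ge2^{cN}$ with $\Phi_*>e^{L^2}$.

### EC.3.1. Choice of Scales

Fix $0<s<s'<\min(1,T_*/T)$ such that $\Lambda_N\le s^2/8$ for large $N$. Put
$$
z(y)=\sqrt{k\Delta}\,k\theta(y),\qquad \kappa_n=\partial_nz,\qquad \omega_n=p\cdot\nabla\alpha_n .
$$
By (EC.2) and the definition of $T_*$, for $1\le n\le s'N$,
$$
|\beta\cdot\nu_n|\asymp1,\qquad|\kappa_n|\asymp\sqrt\Delta,\qquad|\omega_n|\asymp n\Delta.\tag{EC.5}
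$$

Let $\psi_0(a)=3\hat\lambda/(1+k\Delta a^2)$. Since $\alpha_0=k\theta$,
$$
Q_n\cdots Q_1[\psi_0(\alpha_0)]=3\hat\lambda\int_0^\infty\cos(\xi z)\,e^{-\xi-\tau_n\xi^2}d\xi,\tag{EC.6}
$$
where $\tau_0=0$ and $0\le\tau_n-\tau_{n-1}\le C\Delta^2$.

Write $I(\tau,i)=\int_0^\infty\xi^ie^{-\xi-\tau\xi^2}d\xi$. The ratio $I(\tau,i+1)/I(\tau,i)$ increases in $i$ and decreases in $\tau$. So, for $0\le\tau\le1$,
$$
c\le\frac{I(\tau,i+1)}{I(\tau,i)}\le i+1,\qquad 0\le-\partial_\tau\log I(\tau,i)\le(i+2)^2.\tag{EC.7}
$$
Define
$$
\Pi_n=\tfrac32\Delta\hat\lambda\,I(\tau_n,n)\prod_{i=1}^n|k\Delta\omega_i\kappa_i|.
$$
Then $\Pi_0\asymp\lambda\Delta$, and $N^{-C}\le\Pi_n/\Pi_{n-1}\le N^C$ for $1\le n\le s'N$.

Let $\ell_0=s'N/4$ and $h=\log_2(1/\lambda)/\ell_0\le sN/2$. We distinguish two cases.

- **Case A:** $h<1/10$. Set $m=2$ and $L=2^{\ell_0}$. Then $\lambda\ge L^{-0.1}$.
- **Case B:** $h\ge1/10$. Let $m\ge5$ be the least odd integer with $m\ge h+4$. Define $L$ by $\Pi_mL^m=L^{1.8}$.

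Put $\ell=\log_2L$ and $\bar n=m+\lceil2\ell\rceil+2$. In Case B,
$$
\ell=\frac{\ell_0h}{m-1.8}+O(\log N),\qquad \lambda\le N^{Cm}L^{1.8-m}.\tag{EC.8}
$$
In both cases,
$$
\ell-m/2\ge cN,\qquad \bar n\le s'N-2.\tag{EC.9}
$$
For the first inequality in Case B, note that $\ell_0h/(h+5)-h/2$ is concave in $h$ and is at least $cN$ at $h=1/10$ and at $h=sN/2$. The second follows from $m\le sN/2+6$ and $\ell\le\ell_0+O(\log N)$. In particular, $L\ge2^{cN}$.

From now on, suppose for a contradiction that $\Phi_*\le e^{L^2}$.

### EC.3.2. Localization

Let $\hat Q_n=Q_{n+1}Q_n$. Comparison of Gaussian densities gives
$$
Q_nF\le C\hat Q_nF\qquad\text{for }F\ge0.\tag{EC.10}
$$
For $1\le n\le\bar n$, put $\Sigma_n=1+\sup_{|y|\le2L}(\hat Q_nG_{n-1}^2)^{1/2}(y)$. We claim that
$$
\log\Sigma_n\le\min\{N^C2^{(n-m)_+},\ CL^2\}.\tag{EC.11}
$$

For the first bound, use Lemma EC.1 with $\bar R=2L$ and $n_0=(m-\lceil C_1\log N\rceil)_+$. If $n_0=0$, there is no hypothesis to check. Otherwise we are in Case B. For $1\le n\le n_0$ and $t\le\bar n-n$, (EC.8) and (EC.9) give
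$$
\log_2(\lambda W(t)^n)\le CN\log N-(m-n)(\ell-n/2)\le-N,
$$
provided $C_1$ is large.

For the second bound, note that $\mathbb E\Phi_n(Y_n)\le\Phi_*$. For $n\le s'N$, the density of $Y_n$ is at least $ce^{-C|y|^2}$, because $s'<1$. The kernel of $Q_{n+1}$ and its gradient are at most $N^Ce^{-cN|y-y'|^2}$. Hence
$$
Q_{n+1}\Phi_n(y)+|\nabla Q_{n+1}\Phi_n(y)|\le e^{C(L^2+|y|^2)}.\tag{EC.12}
$$
By (EC.3), the same type of bound holds for $|G_{n+1}(y)|$. This proves (EC.11).

Set $\rho_n=C_2\big((N^3+\log\Sigma_n)/N\big)^{1/2}$ with $C_2$ large. Let $|y|\le2L$, and let $F$ satisfy $(\hat Q_nF^2)^{1/2}(y)\le\Sigma_n+2^{N^3}$. By (EC.4), the Cauchy–Schwarz inequality, and the Gaussian tail bound,
$$
|QF(y)|+\sqrt\Delta\,|\partial_nQF(y)|\le2\sup_{|y'-y|\le\rho_n}|F(y')|+2^{-N^3},\qquad Q\in\{Q_n,\hat Q_n\}.\tag{EC.13}
$$

The second entry in (EC.11) is the smaller one for only $O(\log N)$ dates. Therefore
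$$
\sum_{n\le m+1}\rho_n\le N^C,\qquad\sum_{n\le\bar n}\rho_n\le\frac{CL\log N}{\sqrt N}.\tag{EC.14}
$$

For a set $\Omega$, let $\Omega^{(n)}$ consist of its points at distance more than $\rho_1+\dots+\rho_n$ from its complement. Fix $y_0$ with $\theta(y_0)=0$ and put
$$
y_*=y_0+Lp,\qquad U=\{|y-y_*|\le\sqrt L\},\qquad V=\{|y|\le2L,\ |\theta(y)|\ge LN^{-1/4}\}.
$$
By (EC.2) and (EC.5),
$$
|\alpha_j|\ge L/N^2\quad\text{on }U\text{ for }1\le j\le m,\quad\text{and on }V\text{ for }0\le j\le\sqrt N.\tag{EC.15}
$$

### EC.3.3. Amplification of the Bump

**Lemma EC.2.** *We have $|G_m|\le L^{0.1}$ on $V^{(m)}$. Moreover, some $y_1$ with $|y_1-y_*|\le N$ satisfies*
$$
|\partial_{m+1}\hat Q_{m+1}G_m(y_1)|\ge L^{1.7}.
$$

*Proof in Case A.* By (4), $0\le\psi\le2\psi_0$. Using (EC.3), (EC.13), and (EC.15) in turn at each date, we find
$$
|G_0|\le N^CL^{-2}\text{ on }V,\qquad |G_1|\le N^CL^{-1}\text{ on }V^{(1)},\qquad |G_2|\le N^C\text{ on }V^{(2)}.
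$$

Write $O_j$ for a function bounded everywhere by $N^CL^j(1+|y-y_*|)^C$. The operators $Q_n$ and $\partial_nQ_n$ preserve these classes, and $\alpha_n=L\omega_n+O_0$. So (EC.3) gives
$$
G_1=L\Delta\omega_1b_1+O_0,\qquad b_2=L\Xi+O_0,\qquad G_2=L^2\Delta(\omega_2\Xi+\tfrac12\Xi^2)+O_1,
$$
where $\Xi=k^2\Delta\omega_1\partial_2\partial_1Q_2Q_1G_0$ and $G_0=\frac12\Delta\hat\lambda\chi(z)$.

By (4) and (EC.5), $\|\Xi\|_\infty\le C\Delta^4=o(|\omega_2|)$. Each $Q_n$ smooths in $z$ with variance $O(\Delta^2)$. Hence
$$
\partial_3\hat Q_3G_2=\tfrac12k^2\hat\lambda L^2\Delta^3\omega_1\omega_2\kappa_1\kappa_2\kappa_3\Big[\frac{72z(1-z^2)}{(1+z^2)^4}+o(1)\Big]+O_1 .
$$
Choose $y_1$ within $C\sqrt N$ of $y_*$ with $z(y_1)=1/2$. There the modulus is at least $c\lambda L^2\Delta^{13/2}-N^CL\ge L^{1.7}$.

*Proof in Case B.* For $0\le j\le n\le m$, define the linear responses
$$
F_{n,j}=\mathcal T_n\cdots\mathcal T_{j+1}\big[\tfrac\Delta2\psi_0(\alpha_j)\big],\qquad F_n=\sum_{j\le n}F_{n,j}.
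$$
Induction with (EC.4) gives the rough bound
$$
|F_{n,j}(y)|\le\lambda\big(C(L+|y|)\big)^{n-j}.\tag{EC.16}
$$

If $\alpha$ is affine and $Q$ is a Gaussian convolution with covariance $\Sigma$, then $Q(\alpha F)=(\alpha+\Sigma\nabla\alpha\cdot\nabla)QF$. Moving all convolutions to the right, we get
$$
F_{n,j}=D_n\cdots D_{j+1}\,Q_n\cdots Q_{j+1}\big[\tfrac\Delta2\psi_0(\alpha_j)\big],\tag{EC.17}
$$
where $D_i=1-k\Delta(\alpha_i+\delta_{n,i}\cdot\nabla)\partial_i$ and the vectors $\delta_{n,i}$ are uniformly bounded.

*Step 1: away from a bump.* Suppose that $|y|\le2L$ and $|\alpha_j(y)|\ge L/N^2$. The operator $D_n\cdots D_{j+1}$ is a sum of terms, each a derivative of some order $i\le2n$ times a monomial of degree at most $i$. The absolute values of the coefficients sum to at most $N^{Cn}$.

We have $|\psi_0^{(i)}|\le3\lambda\,i!$ everywhere. For $|a|\ge N$, Cauchy's estimate gives
$$
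|\psi_0^{(i)}(a)|\le C\lambda N\,i!\,2^i|a|^{-i-2}.
$$
The convolutions move $\alpha_j$ by more than $L/(2N^2)$ with probability at most $2e^{-cL^2/N^4}$. So each derivative of order $i$ of the convolved function is at most $\lambda(N^C/L)^{i+2}$ at $y$. Hence
$$
|F_{n,j}(y)|\le\lambda N^{C(n+1)}L^{-2}.\tag{EC.18}
$$

*Step 2: on the bump of the last self.* Write $D_i=-kL\Delta\omega_i\partial_i+D_i'$. The operator $D_i'$ has order at most two. Its coefficients are affine in $y-y_*$, with bounded slopes and intercepts.

Expand (EC.17) for $j=0$. By (EC.6), the term containing no $D'_i$ has modulus at most $\Pi_nL^n$.

Consider the terms containing exactly $q\ge1$ factors $D_i'$. After Leibniz's rule there are at most $N^{Cq}$ of them, since each affine coefficient can be differentiated at most once. Compared with the leading term, each of them

- lacks $q$ factors $kL\Delta\omega_i$ and at most $2q$ factors $\kappa_i$;
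- differentiates (EC.6) in $z$ to an order within $2q$ of $n$;
- has an extra coefficient of size at most $C^q(1+|y-y_*|)^q$.

By (EC.5) and (EC.7), their total is at most
$$
\Pi_nL^n\big(N^C(1+|y-y_*|)/L\big)^q .
$$
Hence $|F_{n,0}|\le2\Pi_nL^n$ on $U$.

The same expansion applies to $\partial_{m+1}\hat Q_{m+1}F_{m,0}$, with one more derivative and with $\tau_{m+2}$ in place of $\tau_m$. Since $z(y_*)=0$ and $m+1$ is even, the integral in the leading term equals $\pm I(\tau_{m+2},m+1)$ at $y_*$. Therefore
$$
|\partial_{m+1}\hat Q_{m+1}F_{m,0}(y_*)|\ge N^{-C}\Pi_mL^m=N^{-C}L^{1.8}.\tag{EC.19}
$$

*Step 3: the full linear response.* Let $(\Omega,\mathcal A)$ be either $(U,3L^{1.8})$ or $(V,1)$. We claim that
$$
|F_n|\le\mathcal A_n:=\mathcal A\,L^{-0.99(m-n)}\quad\text{on }\Omega,\qquad 0\le n\le m.
$$
On $U$, use Step 2, the bound $\Pi_nL^n\le L^{1.8}(N^C/L)^{m-n}$, and (EC.18) for $j\ge1$. With (EC.8), the last bound also gives $|F_m-F_{m,0}|\le1$ on $U$.

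On $V$, each term with $j\le\sqrt N$ is at most $N^{Cm}L^{-m-0.2}$, by (EC.18) and (EC.8). Each term with $j>\sqrt N$ is at most $N^{CN}L^{1.8-\sqrt N-(m-n)}$, by (EC.16) and (EC.8). Since $L\ge2^{cN}$, the claim follows.

*Step 4: the nonlinear error.* By (4), $|\psi(a_n)-\psi_0(\alpha_n)|\le\lambda|b_n|+\lambda^2$. Let $e_n=\sup_{\Omega^{(n)}}|G_n-F_n|$. Apply (EC.13) to $G_{n-1}$ and to $G_{n-1}-F_{n-1}$, as (EC.16) permits. We obtain $e_0\le\lambda^2$ and
$$
e_n\le CLe_{n-1}+C(\mathcal A_{n-1}+e_{n-1})^2+C\lambda^2 .
$$
If $e_i\le\mathcal A_i$ for all $i<n$, then
$$
e_n\le C\sum_{i<n}(CL)^{n-1-i}\mathcal A_i^2+C(CL)^n\lambda^2\le CL^{-1.98}\mathcal A_n^2+L^{-1}\mathcal A_n\le CL^{-0.18}\mathcal A_n .
$$
Here we used $C(CL)^m\lambda^2\le N^{Cm}L^{3.6-m}\le L^{-1}$, which holds because $m\ge5$. By induction, the estimate holds for all $n\le m$.

Consequently $|G_m|\le2$ on $V^{(m)}$, and $|G_m-F_{m,0}|\le CL^{1.62}$ on $U^{(m)}$. By (EC.14), $y_*\in U^{(m+1)}$. Now (EC.13) and (EC.19) prove the lemma with $y_1=y_*$. ∎

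### EC.3.4. Repeated Squaring

We first bound the growth away from the hyperplane. Let $u_j=\sup_{V^{(m+j)}}|G_{m+j}|$. By Lemma EC.2, (EC.3), and (EC.13),
$$
u_0\le L^{0.1},\qquad u_{j+1}\le CL(1+u_j)+Cu_j^2 .
$$
For a suitable $C'$, the numbers $x_j=C'\max(u_j,L)$ satisfy $x_1\le L^{1.2}$ and $x_{j+1}\le x_j^2$. So $u_j\le L^{0.6\cdot2^j}$. For $n=m+j<\bar n$, it follows that
$$
\hat Q_{n+1}\Phi_n\le CL^2+CL^{0.6\cdot2^j}\quad\text{on }V^{(\bar n)}.\tag{EC.20}
$$
By (EC.14), $V^{(\bar n)}$ contains every $y$ with $|y|\le1.5L$ and $\theta(y)=2LN^{-1/4}$.

Next, $\Phi_n\ge0$, $M(a)\ge a^2-2$, and Jensen's inequality give
$$
Q_{n+2}\Phi_{n+1}\ge\tfrac\Delta2\Big[\big(\alpha_{n+1}-k\partial_{n+1}\hat Q_{n+1}G_n\big)^2-2\Big].\tag{EC.21}
$$

We construct points $y_j$, for $1\le j\le\lceil2\ell\rceil$, such that
$$
|y_j|\le1.2L,\qquad|\theta(y_j)|\le2LN^{-1/4},\qquad Q_{m+j+1}\Phi_{m+j}(y_j)\ge\Theta_j:=L^{2.01+0.65\cdot2^j}.
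$$
For $j=1$, Lemma EC.2 and (EC.21) give the lower bound $c\Delta L^{3.4}\ge\Theta_1$.

Given $y_j$, let $n=m+j$. By (EC.10), $\hat Q_{n+1}\Phi_n(y_j)\ge c\Theta_j$. Move from $y_j$ parallel to $\nu_{n+1}$ until $\theta=2LN^{-1/4}$. By (EC.5), this segment has length at most $CLN^{-1/4}$. By (EC.20), the value of $\hat Q_{n+1}\Phi_n$ at its far end is at most $\Theta_j/L$.

The mean value theorem gives a point $y_{j+1}$ on the segment with
$$
|\partial_{n+1}\hat Q_{n+1}\Phi_n(y_{j+1})|\ge\Theta_j/L.
$$
Both $\alpha_{n+1}$ and the gradient of $\hat Q_{n+1}(\Phi_n-G_n)$ are $O(L)$ there. So (EC.21) yields
$$
Q_{n+2}\Phi_{n+1}(y_{j+1})\ge c\Delta\,\Theta_j^2/L^2\ge\Theta_{j+1}.
$$

It remains to check the location of $y_{j+1}$. For $i\le j$,
$$
y_{i+1}-y_i=\big(\theta(y_{i+1})-\theta(y_i)\big)\frac{\nu_{m+i+1}}{\beta\cdot\nu_{m+i+1}} .
$$
The vectors $\nu_n/(\beta\cdot\nu_n)$ are bounded and have increments $O(\Delta)$. Summation by parts gives $|y_{j+1}-y_1|\le CLN^{-1/4}$. Hence $|y_{j+1}|\le1.2L$, which completes the construction.

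At $j=\lceil2\ell\rceil$ we have $\log\Theta_j\ge0.65L^2\log L$. This contradicts (EC.12). Hence $\Phi_*>e^{L^2}$. ∎

## EC.4. Proof of Theorem 2

**Lemma EC.3.** *There is $c_0>0$ such that, for small $\Delta$ and every real $z$, the function $\chi$ extends holomorphically to the disc $|z'-z|\le c_0(1+|z|)$, with $|\chi|\le C$.*

*Proof.* Let $0<q\le1$. In the Fourier inversion of (EC.1), rotate both half-lines by $\pi/8$ into the lower half-plane. This is allowed because the only singularity is on the imaginary axis and $\mathcal R\to q^2$ at infinity.

On the right ray, $\xi=-2\mathrm i\epsilon qt$ has argument $-5\pi/8$, and $\mathcal R=(1+q^2\xi)/(1+\xi)$ has argument in $[0,5\pi/8]$. Hence $\arg(t^2\mathcal R)\in[-\pi/4,3\pi/8]$, and
$$
\operatorname{Re}(t^2\mathcal R)\ge\frac{c|t|^2}{1+|t|}.
$$
The left ray is symmetric. On these rays $|1+\xi|\asymp1+|\xi|$, and likewise for $q^2\xi$. So the inequality persists when $q$ is replaced by a complex $q'$ with $|q'/q-1|$ below a small absolute constant.

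Thus $\varphi_{q',\epsilon}(x)$ is holomorphic in such $q'$ and in $x$ on a fixed disc about $0$. Differentiating in $\epsilon$ under the integral gives $|\varphi_{q',\epsilon}-\varphi|\le C\epsilon|q'|$.

By Rouché's theorem, its $x$-derivative has exactly one zero in a smaller fixed disc. This zero is holomorphic in $q'$ and has modulus at most $C\epsilon|q'|$. Hence $\mu=x_*/(\epsilon q')$ is holomorphic and bounded. Finally, take $q'=(1+z'^2)^{-1/2}$. ∎

The process $\beta\cdot X_i$ is an autonomous scalar factor, so we may assume $d=1$. We use the classical method of majorants with a shrinking radius. Constants are uniform in $T\le1$.

Let $\langle y\rangle=\Delta^{-1/2}+|y|$ and consider the formal series
$$
[F](x)=\sum_{j\ge0}\frac{x^j}{j!}\sup_y\,\langle y\rangle^j|F^{(j)}(y)| .
$$
Let $g_n$ be $[G_n]$ truncated at degree $N-n$. Let $u$ be $[Q_nG_{n-1}]$ truncated at degree $N-n+1$. We have $\langle y\rangle\le\langle y+\xi\rangle(1+\sqrt\Delta|\xi|)$, and $\mathbb E(1+C\Delta|\eta|)^j\le(1+C'\Delta)^j$ for $j\le N$. Therefore
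$$
u(x)\le g_{n-1}\big((1+C\Delta)x\big).
$$

Fix a small $x_0>0$, and suppose that $x\in[x_0/2,x_0]$ and $u(x)\le1$. Since $u$ has degree at most $N$, we have $\Delta u'(x)\le2T/x_0$.

At each $y$, form the same weighted Taylor series without the supremum, up to degree $N-n$. For $b_n$ it is at most $Cu'(x)/\langle y\rangle$, and for $\alpha_n$ it is at most $C\langle y\rangle$. If $T\le x_0$, the terms $\Delta\alpha_nb_n$ and $\frac\Delta2b_n^2$ in (EC.3) thus contribute at most $C\Delta u'(x)$ to $g_n(x)$.

Now put $z=\sqrt{k\Delta}\,a_n(y)$. The slope of $\alpha_n$ is $k\beta+O(T)$, and $|b_n|\le C(T/x_0)\langle y\rangle$. For small $T/x_0$, it follows that
$$
1+|z|\ge c\sqrt\Delta\,\langle y\rangle .
$$
The nonconstant part of the weighted series of $z$ is at most $C\sqrt\Delta\langle y\rangle(x_0+T/x_0)$. Choose first $x_0$ and then $T$ so small that this is at most $\frac12c_0(1+|z|)$. By Lemma EC.3 and Cauchy's estimates, $\frac\Delta2\psi(a_n)$ then contributes at most $C\Delta$.

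Since $u$ is convex, we conclude that
$$
g_n(x)\le u(x)+C\Delta u'(x)+C\Delta\le g_{n-1}(x+C_3\Delta)+C\Delta .
$$
Set $x_n=x_0-C_3n\Delta$. For small $T$, we have $x_n\ge x_0/2$. Induction from $G_{-1}=0$ then gives $u(x_n)\le1$ and $g_n(x_n)\le C(n+1)\Delta\le1$ at every step.

In particular, $|b_n(y)|\le C/\langle y\rangle\le C\sqrt\Delta$. Together with (EC.2) and Proposition 1(i), this yields $\mathcal E_N=O(\Delta)$. ∎
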